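# A Cube-Root Threshold for Instance-Optimal Distortion under Feasibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-winner voting with unit-sum utilities, a small linear program finds the lottery with the least distortion on a given preference profile. We study the same task when the outcome is a feasible *set* of alternatives and utilities are additive. For $m$ alternatives and any constraint with a welfare-maximization oracle, we compute in polynomial time a lottery whose distortion is within a factor $O((m\log m)^{1/3})$ of the best possible on the profile.

The exponent is optimal. With polynomially many oracle calls, a loss of $\Omega((m/\log m)^{1/3})$ is unavoidable. Unless $\mathsf{NP}=\mathsf{RP}$, a loss of $m^{1/3-\varepsilon}$ is unavoidable even on a class of explicitly encoded constraints for which welfare maximization takes polynomial time. That class has alternatives that are never feasible, and without them we obtain $m^{1/4-\varepsilon}$. For committee selection, we achieve the factor $O(m^{1/4}\sqrt{\log m})$ and show that a polynomial loss is necessary under a planted dense subgraph hypothesis.

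## 1 Introduction

A voting rule sees rankings, while the quality of its decision depends on the utilities behind them. Distortion, introduced by Procaccia and Rosenschein [17], is the worst-case ratio between the optimal social welfare and the welfare of the decision. For a single winner and unit-sum utilities, the best guarantee over all profiles is $\Theta(\sqrt m)$ [6, 10].

Distortion also prescribes a rule: on each profile, choose the lottery whose distortion on that profile is smallest. Boutilier et al. [6] showed that this *instance-optimal* rule is computable in polynomial time. Ebadian, Filos-Ratsikas, Latifian and Shah [9] observed that worst-case utilities are dichotomous. From this they derived a linear program of linear size, and a fast algorithm for measuring the distortion of a given lottery. They closed by suggesting that these techniques may extend to settings such as multiwinner selection and participatory budgeting.

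In those settings, agents rank individual alternatives and the rule selects a set subject to a constraint. There may be exponentially many outcomes, but the best one is often easy to find when utilities are known. This raises two questions.

*1. If welfare maximization is tractable, how close to instance-optimal can an efficient rule be?*

*2. Is a loss necessary even for the simplest constraint, a bound on the number of winners?*

### 1.1 Our contributions

Throughout, utilities are additive and unit-sum. A lottery is *$\alpha$-optimal* if its distortion on the given profile is at most $\alpha$ times the smallest possible.

**For question 1.** We determine the exponent of the best achievable factor.

- Given a welfare-maximization oracle, an $O((m\log m)^{1/3})$-optimal lottery can be computed in deterministic polynomial time (Theorem 1). This covers matroid and matching constraints and, after rounding the costs, participatory budgeting.
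- Every randomized algorithm that accesses the constraint through polynomially many oracle calls loses a factor $\Omega((m/\log m)^{1/3})$, even when constant distortion is achievable (Theorem 3).
- Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm is $m^{1/3-\varepsilon}$-optimal, even on a class of explicitly encoded constraints with an exact polynomial-time welfare maximizer (Theorem 4). This class has alternatives that lie in no feasible set. If every alternative must be feasible on its own, our bound is $m^{1/4-\varepsilon}$.

The same bounds hold for estimating the distortion of a given lottery.

**For question 2.** For committees, we improve the factor to $O(m^{1/4}\sqrt{\log m})$. We show that a polynomial loss is necessary under a planted dense subgraph hypothesis. Under the Almost-Exponential Time Hypothesis, the optimal distortion cannot be estimated within $2^{(\log m)^{1-\varepsilon}}$ (Theorem 5).

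### 1.2 Related work and discussion

We refer to [1] for a survey of distortion. The work closest to ours is [9], whose description of consistent utilities as mixtures of dichotomous ones is our starting point.

For participatory budgeting, Benadè et al. [2] and Bhaskar et al. [4] bound the worst-case distortion. The former also compute instance-optimal outcomes in experiments, without a polynomial bound on the running time. Caragiannis et al. [7] prove that finding an exactly optimal deterministic committee is NP-hard when agents value only their favorite member. We are not aware of earlier results on approximating the instance-optimal lottery for additive utilities, apart from the factors implied by worst-case distortion bounds. In general, those factors are of order at least $\sqrt m$.

Our algorithm takes the best of three procedures, as does the cube-root approximation of Feige, Kortsarz and Peleg [11] for densest $k$-subgraph. Their degree arguments rely on a cardinality constraint. We replace them with proportionally fair points, which need only linear optimization.

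Hiding a random set from an oracle is a standard method; see, e.g., [15]. The idea of making such bounds computational through list decoding and uniquely satisfiable formulas is due to Dobzinski and Vondrák [8]. We use the codes of Parvaresh and Vardy [16], as analyzed by Guruswami, Umans and Vadhan [13].

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$, $H_m=\sum_{j\le m}1/j$ and $(x)_+=\max\{x,0\}$. We write $\log$ for the binary logarithm. For a vector $x$, let $x(S)=\sum_{a\in S}x_a$. We identify sets with their indicator vectors.

**Utilitarian voting.** There are $n$ agents and a set $A$ of $m\ge2$ alternatives. A profile $\sigma$ gives each agent's ranking of $A$. Agent $i$ has a utility vector $u_i\ge0$ with $u_i(A)=1$ that is nonincreasing along her ranking. The *welfare vector* is $w=\sum_i u_i$, and $W$ is the set of welfare vectors consistent with $\sigma$.

**Constraints.** A constraint is a family $\mathcal F\subseteq 2^A$ of *feasible* sets that is closed under subsets and contains a nonempty set. Let $A_+$ be the union of the feasible sets, and let $m_+=|A_+|$. The constraint is *proper* if $A_+=A$. Define
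$$\operatorname{opt}(w)=\max_{S\in\mathcal F}w(S).$$
A *welfare oracle* returns a maximizing set for any rational $w\ge0$.

A lottery is a distribution over $\mathcal F$, and algorithms output it as an explicit list. Its welfare is $\langle p,w\rangle$, where $p\in P=\operatorname{conv}(\mathcal F)$ is its vector of marginals.

**Distortion.** For any $p\ge 0$, let
$$\operatorname{dist}(p)=\sup_{w\in W:\ \operatorname{opt}(w)>0}\frac{\operatorname{opt}(w)}{\langle p,w\rangle},\qquad D^*=\min_{p\in P}\operatorname{dist}(p).$$
Choosing a uniform member of $A_+$ shows that $1\le D^*\le m$. To *estimate* a quantity $x$ within $\alpha$ is to output a number in $[x/\alpha,x]$. Randomized algorithms must succeed with probability at least $2/3$.

**Dichotomous utilities.** Let $T_{i,r}$ be the set of agent $i$'s top $r$ alternatives, and let $v_{i,r}=\frac1r\mathbf 1_{T_{i,r}}$. As observed in [9], her consistent utility vectors are exactly the convex combinations of the $v_{i,r}$. Hence
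$$W=\Big\{\sum_{i,r}z_{i,r}v_{i,r}\ :\ z\ge0,\ \sum_r z_{i,r}=1\text{ for all }i\Big\}.\tag{1}$$
Call $w$ *dichotomous* if it arises from an integral $z$. The function $\operatorname{opt}(w)-D\langle p,w\rangle$ is convex in $w$ for every $D$, so $\operatorname{dist}(p)$ is attained at a dichotomous vector.

**A tail bound.** If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb E\,2^Y\le e^{\mathbb EY}\le 4^{\mathbb EY}$. Therefore
$$\Pr[Y>2\,\mathbb EY+x]\le 2^{-x}.\tag{2}$$

## 3 Computing a near-optimal lottery

The linear program of [9] has one constraint for each possible optimal outcome. Here there are exponentially many such outcomes, and finding a violated constraint means maximizing a convex function over $P$. We solve this separation problem approximately, which gives the main result of this section.

**Theorem 1.** *Given a profile and a welfare oracle, a $32(mH_m)^{1/3}$-optimal lottery can be computed in deterministic polynomial time.*

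### 3.1 Proportional points

Let $C\subseteq\mathbb R_{\ge0}^A$ be a polytope and let $\omega\ge0$. We call $x\in C$ a *proportional point* for $\omega$ if it is positive in every coordinate that is not identically zero on $C$, and
$$\sum_a\omega_a\frac{y_a}{x_a}\le4\,\omega(A)\qquad\text{for all }y\in C,\tag{3}$$
where $0/0=0$. This is an approximate form of weighted proportional fairness. The standard Frank–Wolfe iteration finds such a point.

**Lemma 1.** *A proportional point can be found by maximizing $O(m^2\log m)$ nonnegative linear functions over $C$.*

*Proof.* Maximize each coordinate over $C$. Discard the coordinates whose maximum is zero, and rescale the others to have maximum one. The average $b$ of the maximizers satisfies $b_a\ge1/m$. If the remaining weights vanish, return $b$. Otherwise, normalize them to sum to one.

Start from $z=b$, and let $\eta=1/(2m^2)$. While some $y\in C$ has $\sum_a\omega_ay_a/(z_a+1/m)>2$, replace $z$ by $(1-\eta)z+\eta y$.

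In such a step, the numbers $\xi_a=(y_a-z_a)/(z_a+1/m)$ lie in $[-1,m]$ and satisfy $\sum_a\omega_a\xi_a>1$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the potential $\sum_a\omega_a\ln(z_a+1/m)$ increases by at least $\eta-\eta^2m^2=1/(4m^2)$. The potential lies in an interval of length $\ln(m+1)$, which bounds the number of steps.

At termination, $x=(z+b)/2$ has $x_a\ge(z_a+1/m)/2$, so it satisfies (3). ∎

In our applications, the maximizers are feasible sets or basic solutions of a fixed linear system. All numbers therefore have polynomial length.

### 3.2 Distortion of a lottery on a preference profile

**Theorem 2.** *Given a profile, a welfare oracle and a rational vector $p\ge0$, one can find in deterministic polynomial time a vector $w\in W$ with $\operatorname{opt}(w)>0$ and*
$$\frac{\operatorname{opt}(w)}{\langle p,w\rangle}\ge\frac{\operatorname{dist}(p)}{8(m_+H_m)^{1/3}}.$$

We first remove the denominator. Call $\langle p,v\rangle$ the *cost* of a vector $v$. Let $w^0$ be the welfare vector in which every agent uses her cheapest $v_{i,r}$.

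Suppose that $w^0$ has cost zero and that some $v_{i,r}$ of cost zero has $\operatorname{opt}(v_{i,r})>0$. Substituting this vector into $w^0$ gives an infinite ratio, and we are done. Otherwise, every dichotomous $w$ with $\operatorname{opt}(w)>0$ has positive cost.

In that case, let $\beta>0$ be the larger of $\langle p,w^0\rangle$ and the smallest positive cost of any $v_{i,r}$. Define
$$W_\beta=\{w\in W:\langle p,w\rangle\le2\beta\},\qquad M=\max_{w\in W_\beta}\operatorname{opt}(w).$$
Let $w^*$ be a dichotomous vector attaining $\operatorname{dist}(p)$, and put $t=\beta/\langle p,w^*\rangle\le1$. Then $tw^*+(1-t)w^0\in W_\beta$, so
$$M\ge\beta\operatorname{dist}(p).\tag{4}$$

By (1), linear optimization over $W_\beta$ is a linear program of polynomial size. Also, $W_\beta$ contains a strictly positive vector, obtained by mixing a small amount of uniform utility into $w^0$.

We approximate $M$ with a short list $\mathcal Y\subseteq P$ of competitors.

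> **Algorithm 1**
>
> 1. Compute a proportional point $x$ of $W_\beta$ for the weights $\mathbf 1_{A_+}$. Add to $\mathcal Y$ a feasible set maximizing $x(S)$.
> 2. For each pair $(i,r)$, add to $\mathcal Y$ a proportional point $y^{i,r}$ of $P$, for the weights $1/x_a$ on $T_{i,r}\cap A_+$ and zero elsewhere.
> 3. For each $\tau\in\{p(T_{i,r}):i\in[n],\,r\in[m]\}$, add to $\mathcal Y$ a feasible set maximizing the truncated harmonic score
> $$h^\tau_a=\sum_{i:\ p(T_{i,\operatorname{rank}_i(a)})\le\tau}\frac1{\operatorname{rank}_i(a)}.$$
> 4. Compute $\widehat M=\max_{y\in\mathcal Y}\max_{w\in W_\beta}\langle y,w\rangle$, and return a maximizing $w$.

Step 3 controls the welfare that a set would have if each agent counted only her favorite member.

**Lemma 2.** *Let $w=\sum z_{i,r}v_{i,r}\in W_\beta$ be as in (1), and let $S\in\mathcal F$. Then*
$$U:=\sum_{(i,r):\ T_{i,r}\cap S\ne\emptyset}\frac{z_{i,r}}r\le4H_m\widehat M.$$

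*Proof.* Assume $U>0$, and put $\tau=4\beta/U$. Call $(i,r)$ *cheap* if $p(T_{i,r})\le\tau$. The other pairs contribute at most $\langle p,w\rangle/\tau\le U/2$ to $U$. In particular, cheap pairs exist, so $h^\tau$ is one of the vectors used in Step 3.

For each agent, the cheap values of $r$ form an initial segment. Suppose that her favorite member of $S$ has rank $\rho$. Her cheap pairs contribute at most $1/\rho$ to $U$, and they contribute nothing unless $(i,\rho)$ is cheap. Thus $h^\tau(S)\ge U/2$. The set $S'$ selected in Step 3 therefore has $h^\tau(S')\ge U/2$.

Let $g_i$ be the maximum of $v_{i,r}(S')$ over agent $i$'s cheap pairs, or zero if she has none. If her $\ell$-th favorite member of $S'$ has rank $\rho$ and $(i,\rho)$ is cheap, then $1/\rho\le g_i/\ell$. Consequently,
$$G:=\sum_i g_i\ge\frac{h^\tau(S')}{H_m}\ge\frac{U}{2H_m}.$$

Give each agent with $g_i>0$ her maximizing vector $v_{i,r}$. Its cost is at most $\tau/r\le\tau g_i$. Give all other agents their cheapest vectors. The resulting $w'$ has $w'(S')\ge G$ and cost at most $\beta+\tau G$.

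For $t=\min\{1,\beta/(\tau G)\}$, the vector $tw'+(1-t)w^0$ lies in $W_\beta$. Hence
$$\widehat M\ge tG=\min\{G,U/4\}\ge U/(4H_m).\qquad∎$$

*Proof of Theorem 2.* Fix $w=\sum z_{i,r}v_{i,r}\in W_\beta$ and $S\in\mathcal F$ with $w(S)=M$. Give mass $\mu=z_{i,r}/r$ to each triple $(i,r,a)$ with $z_{i,r}>0$ and $a\in S\cap T_{i,r}$. The total mass is $M$. On these triples, $w_a$, $x_a$ and $y^{i,r}_a$ are all positive. We bound three sums over the triples.

First, the triples with a given $a$ have total mass $w_a$. By Step 1,
$$I_1:=\sum\mu\,\frac{x_a}{w_a}\le x(S)\le\widehat M.$$

Second, apply (3) to each $y^{i,r}$ with the competitor $S$, and then to $x$ with the competitor $w$:
$$I_2:=\sum\frac{\mu}{x_a\,y^{i,r}_a}\le4\sum_{i,r}\frac{z_{i,r}}r\sum_{a\in T_{i,r}\cap A_+}\frac1{x_a}=4\sum_{a\in A_+}\frac{w_a}{x_a}\le16m_+.$$

Third, $\langle y^{i,r},w\rangle\le\widehat M$ for every pair. By Lemma 2,
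$$I_3:=\sum\mu\,y^{i,r}_aw_a\le U\widehat M\le4H_m\widehat M^2.$$

On each triple, the three quantities multiplying $\mu$ have product one. Hölder's inequality gives
$$M^3\le I_1I_2I_3\le64\,m_+H_m\widehat M^3.$$
The returned vector has optimum at least $\widehat M>0$ and cost at most $2\beta$. Together with (4), this proves the theorem. ∎

### 3.3 From measuring distortion to minimizing it

We use two standard facts about a 0/1 polytope with a linear optimization oracle [12, Chapter 6]. In polynomial time, one can separate over it, and one can write any rational point of it as a convex combination of vertices. Since $\mathcal F$ is closed under subsets, the welfare oracle suffices to optimize any linear function over $P$.

*Proof of Theorem 1.* Work in $\mathbb R^{A_+}$, and let $p^*$ attain $D^*$. The simplex
$$Z=\tfrac12p^*+\tfrac12\{y\ge0:y(A_+)\le1\}$$
lies in $P$ and has volume $2^{-m_+}/m_+!$.

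For $\theta=1,\frac12,\frac14,\dots$, run the central-cut ellipsoid method for the polynomially many steps needed to fall below this volume. If the center $p$ is outside $P$, separate it from $P$. Otherwise, apply Theorem 2 to obtain $w$, and put $g=w/\operatorname{opt}(w)$. If $\langle p,g\rangle\ge\theta$, accept $p$ and stop. If not, keep the half-space $\{y:\langle y,g\rangle\ge\langle p,g\rangle\}$.

Every $y\in Z$ has $\langle y,g\rangle\ge1/(2D^*)$. So once $\theta\le1/(2D^*)$, no cut removes any part of $Z$, and the run must accept. Thus we accept at some $\theta>1/(4D^*)$, after $O(\log m)$ runs. By Theorem 2,
$$\operatorname{dist}(p)\le8(m_+H_m)^{1/3}/\theta\le32(m_+H_m)^{1/3}D^*.$$
Finally, decompose $p$ into feasible sets. ∎

**Corollary 1.** *In participatory budgeting, an $O((m\log m)^{1/3})$-optimal lottery can be computed in polynomial time.*

*Proof.* Let the budget be one and the costs be $c_a\in[0,1]$. Define
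$$\mathcal F'=\Big\{S:\sum_{a\in S}\lceil mc_a\rceil\le m\Big\}\subseteq\mathcal F.$$
Dynamic programming gives a welfare oracle for $\mathcal F'$.

A set in $\mathcal F$ has rounded cost at most $2m$. Partition it into members of $\mathcal F'$, no two of which can be merged. There are at most three parts, since four would cost more than $2m$. Thus passing to $\mathcal F'$ decreases $\operatorname{opt}$ by a factor of at most three, and $p^*/3\in\operatorname{conv}(\mathcal F')$. Applying Theorem 1 to $\mathcal F'$ loses an additional factor of at most nine. ∎

## 4 Optimality of the exponent

**Theorem 3.** *For every $c\ge1$ there is $\delta>0$ such that the following holds for infinitely many $m$. No randomized algorithm that accesses the constraint through at most $m^c$ welfare oracle calls computes a $\delta(m/\log m)^{1/3}$-optimal lottery on all instances. This holds even for proper constraints with $n\le m$ and $D^*\le64$.*

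**Theorem 4.** *For every $\varepsilon>0$ there is a class of explicitly encoded constraints with the following properties.*

*(a) A deterministic polynomial-time algorithm maximizes welfare exactly on every member of the class.*

*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm computes an $m^{1/3-\varepsilon}$-optimal lottery on the class.*

*The same holds for a class of proper constraints, with $m^{1/4-\varepsilon}$ in place of $m^{1/3-\varepsilon}$.*

In Theorem 4, membership in the class is a promise. Both proofs also rule out estimating the distortion of a given lottery within the stated factors.

### 4.1 Hard profiles and constraints

Fix integers $K,r,q$ with $4\le2K\le r\le q$. There are $m=2qr^2$ alternatives. Half of them form a set $X$, divided into *columns* $X_1,\dots,X_r$ of size $qr$. The others are *fillers*, divided into $qr$ blocks of size $r$.

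We are also given *rows* $R_i\subseteq X$ for $i\in I$, each containing exactly one element of every column. The profile has two kinds of agents.

- For each $i\in I$, a *row agent* ranks a block of fillers first. Next come $R_i$, starting with its element of $X_1$, then the rest of $X_1$, and then everything else. Blocks are assigned to row agents as evenly as possible.
- There are $q$ *anchor agents*, who rank $X_1$ first.

A *decoy* is a subset of $X$ with at most $Kq$ elements outside some $K$ columns. The constraint $\mathcal F_0$ consists of the decoys. If $|I|\le q^2$, it also contains the singleton fillers, and is then proper.

For $F\subseteq I$ with $|F|=q$, define
$$S_F=\bigcup_{i\in F}R_i,\qquad\mathcal F_F=\mathcal F_0\cup2^{S_F}.$$
The profile does not depend on $F$.

For an integer $\lambda\ge2K$, call the rows *$\lambda$-spread* if
$$\sum_{i\in I}\big(|T\cap R_i|-\lambda/2\big)_+\le\lambda q\qquad\text{for all }T\subseteq X\text{ with }|T|\le Kq.$$

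**Lemma 3.** *Suppose that the rows are $\lambda$-spread.*

*(a) Under $\mathcal F_0$, selecting $X_1$ has distortion at most $4\lambda$. Under $\mathcal F_F$, we have $D^*\le8\lambda$.*

*(b) Under $\mathcal F_F$, every lottery supported on $\mathcal F_0$ has distortion at least $r/(4\lambda)$.*

*Proof.* Every decoy $D$ satisfies
$$|D|\le\lambda qr,\qquad\sum_{i\in I}\big(|D\cap R_i|-\lambda\big)_+\le\lambda q.\tag{5}$$
If fillers are feasible, each block is assigned to at most $\lceil q/r\rceil\le2q/r$ agents.

(a) Fix consistent utilities. Each anchor values $X_1$ at least $qr/m$, so $w(X_1)\ge q/(2r)$.

An anchor values any $qr$ alternatives at most as much as $X_1$. The same holds for a row agent and any $qr$ alternatives outside her block and her row. She values each element of her row at most $\min\{u_i(X_1),1/r\}$. By (5),
$$w(D)\le2\lambda w(X_1)+\lambda q/r\le4\lambda w(X_1).$$
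A feasible filler has welfare at most $2q/r+w(X_1)\le5w(X_1)$. This proves the first claim. For the second, choose $X_1$ and $S_F$ with probability $1/2$ each.

(b) Let each row agent in $F$ have uniform utility on her block and her row. Let every other row agent have uniform utility on her block, and let the anchors be indifferent among all alternatives. Then $w(S_F)\ge q/2$.

By (5), a decoy has welfare at most
$$\frac{2\lambda q}{2r}+q\cdot\frac{\lambda qr}m\le\frac{2\lambda q}r.$$
A feasible filler has welfare at most $2q/r+q/m\le2\lambda q/r$. The claim follows. ∎

A good lottery must therefore use a subset of $S_F$ that is not a decoy. The next lemma says when a welfare oracle can avoid revealing one. Given weights $\omega\ge0$, sort $X$ by nonincreasing weight, breaking ties in a fixed way. Call the initial segments the *prefixes* of $\omega$.

**Lemma 4.** *Suppose that every prefix $T$ of $\omega$ satisfies*
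$$|S_F\cap T|\le\frac K2\Big(q+\frac{|T|}r\Big).\tag{6}$$
*Then some decoy $D$ has $\omega(D)\ge\omega(S_F)$.*

*Proof.* Let $D$ consist of the first $Kq$ elements and $K$ uniformly random distinct columns. Every prefix of size at most $Kq$ lies in $D$. For a prefix $T$ of size $t>Kq$,
$$\mathbb E|D\cap T|=Kq+\frac Kr(t-Kq)\ge\frac K2\Big(q+\frac tr\Big),$$
because $K\le r/2$. Thus $\mathbb E|D\cap T|\ge|S_F\cap T|$ for all prefixes. On $X$, the vector $\omega$ is a nonnegative combination of its prefixes, so $\mathbb E\,\omega(D)\ge\omega(S_F)$. ∎

### 4.2 Constraints given by an oracle

*Proof of Theorem 3.* Let $r$ be large, and put $K=4$, $L=\lceil2(c+2)\log r\rceil$ and $q=Lr$. Then $m=2Lr^3\le r^4$ and $r=\Theta((m/\log m)^{1/3})$.

Partition $X$ into $qr$ disjoint rows. These rows are $8$-spread, the constraints are proper, and $n=qr+q\le m$. Lemma 3 gives $D^*\le64$.

Divide the rows into $q$ groups of $r$. Form $F$ by choosing one uniform row from each group, independently. For a fixed $T\subseteq X$, the variable $|S_F\cap T|/r$ is a sum of independent $[0,1]$-valued variables and has mean $|T|/r^2$. By (2), condition (6) fails with probability at most $2^{-2q/r}=4^{-L}$.

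Fix an oracle for $\mathcal F_0$. Let the oracle for $\mathcal F_F$ give the same answer whenever that answer is optimal. Fix the algorithm's random bits, and consider its run on $\mathcal F_0$. The queries have at most $m^{c+1}$ prefixes in total, and $m^{c+1}4^{-L}\le1/10$. By Lemma 4, the run on $\mathcal F_F$ is identical with probability at least $9/10$ over $F$.

A correct algorithm succeeds on $\mathcal F_0$ with probability at least $2/3$. Hence, for some $F$, its output on $\mathcal F_F$ is supported on $\mathcal F_0$ with probability at least $3/5$. Such an output has distortion at least $r/32$, so it is not $\alpha$-optimal for any $\alpha<r/2048$.

The same coupling applies to estimation. The distortion of $X_1$ is at most $32$ under $\mathcal F_0$ and at least $r/32$ under $\mathcal F_F$. ∎

### 4.3 Explicitly encoded constraints

We now let $F$ encode a satisfying assignment of a formula. Whenever $S_F$ outweighs all decoys, the weights will contain enough information to recover the assignment. This is what keeps welfare maximization tractable.

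Fix an integer $s\ge1$, a prime $q$, and an irreducible polynomial $\pi\in\mathbb F_q[x]$ of degree $d\ge2$. For a polynomial $\phi$ of degree less than $d$, put $\phi_j=\phi^{q^j}\bmod\pi$ and
$$F_\phi=\{(x,\phi_0(x),\dots,\phi_{s-1}(x)):x\in\mathbb F_q\}\subseteq\mathbb F_q^{s+1}.$$
The following decoding argument is from [13, 16]. We include it to obtain the parameters that we need.

**Lemma 5.** *Given $J\subseteq\mathbb F_q^{s+1}$, one can compute in time polynomial in $q^s$ and $d$ a list containing every $\phi$ with $|F_\phi\cap J|>sd\,|J|^{1/(s+1)}$.*

*Proof.* Let $g=\lfloor|J|^{1/(s+1)}\rfloor$. If $g\ge q$, there is nothing to list. Otherwise, use $(g+1)^{s+1}>|J|$ and linear algebra to find a nonzero polynomial $G(x,z_0,\dots,z_{s-1})$ that vanishes on $J$ and has all individual degrees at most $g$. Divide $G$ by $\pi(x)$ as often as possible. It still vanishes on $J$, since $\pi$ has no root in $\mathbb F_q$.

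For $\phi$ as in the statement, $G(x,\phi_0(x),\dots,\phi_{s-1}(x))$ has degree at most $sdg$ and more than $sdg$ roots. It is therefore zero. Reducing modulo $\pi$ shows that $\phi$ is a root of
$$G(x,Z,Z^q,\dots,Z^{q^{s-1}}),$$
viewed as a polynomial in $Z$ over the field $\mathbb F_q[x]/(\pi)$.

This polynomial is nonzero, because $\pi\nmid G$ and, as $g<q$, distinct monomials in the $z_j$ give distinct powers of $Z$. Its degree is less than $q^s$. Berlekamp's algorithm [3] finds its roots deterministically in the stated time. ∎

*Proof of Theorem 4.* Fix integer constants $s\ge1$ and $C\ge3$.

**The class.** Let $\psi$ be a Boolean formula on $d$ variables, with $d$ sufficiently large. Put $r=d^C$, and choose a prime $q\in[r^{1+1/s},4r^{1+1/s}]$. An irreducible $\pi$ of degree $d$ can be found in time polynomial in $q$ and $d$ [18]. Let
$$I=\mathbb F_q^{s+1},\qquad\Lambda=\lceil\log(20(|I|+|X|))\rceil,\qquad K=16sd\Lambda.$$
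For large $d$, we have $2K\le r$.

Write $e(J,T)=\sum_{i\in J}|R_i\cap T|$. We require the rows to satisfy
$$e(J,T)\le\frac{2|J||T|}{qr}+\Lambda(|J|+|T|)\qquad\text{for all }J\subseteq I,\ T\subseteq X.\tag{7}$$
Suppose that every row picks its element of every column uniformly and independently. Then $e(J,T)$ has mean $|J||T|/(qr)$. By (2) and a union bound, (7) fails with probability at most
$$\sum_{k\ge1}(|I|+|X|)^k2^{-\Lambda k}\le1/19.$$

Identify truth assignments with polynomials $\phi$ whose coefficients lie in $\{0,1\}$. A member of the class is encoded by $\psi$, $\pi$, the alternatives, and rows satisfying (7). Its feasible sets are those of $\mathcal F_0$, together with all subsets of $S_{F_\phi}$ for each satisfying assignment $\phi$. We have $m\le8r^{3+1/s}$. For $s=1$ we have $|I|=q^2$, so the constraint is proper.

**Heavy rows.** Given $T\subseteq X$ of size $t$, call a row *heavy* if it meets $T$ in more than $4t/(qr)+2\Lambda$ elements. For the set $J$ of heavy rows, (7) gives $e(J,T)\le e(J,T)/2+\Lambda t$. Hence
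$$e(J,T)\le2\Lambda t.\tag{8}$$
If $t\le Kq$, every other row meets $T$ in at most $2+2\Lambda$ elements. The rows are therefore $\lambda$-spread for $\lambda=2\Lambda K$.

**Welfare maximization.** Let $\omega\ge0$ be given. A best decoy can be found by dynamic programming over the columns. In each column, take either everything or some number of its largest weights, and keep track of the two budgets $K$ and $Kq$.

For each prefix $T$ and each $j\in[r]$, apply Lemma 5 to the set $J_j$ of heavy rows that meet $T$ in at least $j$ elements. Return the best of the following: the best decoy, the feasible singleton fillers, and the sets $S_{F_\phi}$ for the listed satisfying assignments.

To prove correctness, consider a satisfying assignment $\phi$ that is never listed, and a prefix $T$ of size $t$. Put $\gamma=1/(s+1)\le1/2$. By (8), $|J_j|\le2\Lambda t/j$. The heavy rows of $F_\phi$ therefore contribute to $|S_{F_\phi}\cap T|$ at most
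$$\sum_{j=1}^r|F_\phi\cap J_j|\le sd\sum_{j=1}^r\Big(\frac{2\Lambda t}j\Big)^\gamma\le4sd\Lambda\,t^\gamma r^{1-\gamma}.$$
Moreover,
$$t^\gamma r^{1-\gamma}=(t/r)^\gamma\big(r^{1+1/s}\big)^{1-\gamma}\le t/r+q.$$
The other rows of $F_\phi$ contribute at most $4t/r+2\Lambda q$. In total,
$$|S_{F_\phi}\cap T|\le8sd\Lambda\,(q+t/r),$$
which is (6). By Lemma 4, some decoy is at least as good as $S_{F_\phi}$. This proves (a).

**Hardness.** Valiant and Vazirani [19] showed that $\mathsf{NP}=\mathsf{RP}$ if a bounded-error polynomial-time algorithm distinguishes unsatisfiable formulas from uniquely satisfiable ones. Given such a formula, sample the rows and build the profile, in time polynomial in the size of the formula. With probability at least $18/19$, the constraint belongs to the class.

Run a polynomial-time $\alpha$-optimal algorithm, where $\alpha<r/(32\lambda^2)$. If $\psi$ is unsatisfiable, the constraint is $\mathcal F_0$, so a correct output is supported on $\mathcal F_0$. If $\psi$ has the unique solution $\phi$, the constraint is $\mathcal F_{F_\phi}$. By Lemma 3, a correct output then uses a set outside $\mathcal F_0$.

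Membership in $\mathcal F_0$ is easy to test. We thus distinguish the two cases with probability at least $12/19>1/2$. By Lemma 3, estimating the distortion of $X_1$ within $\alpha$ also distinguishes them.

Finally,
$$\frac r{32\lambda^2}=\Omega\Big(\frac{r^{1-2/C}}{\log^4r}\Big).$$
For large enough $s$ and $C$, this eventually exceeds $m^{1/3-\varepsilon}$. For $s=1$ and large enough $C$, it eventually exceeds $m^{1/4-\varepsilon}$. ∎

## 5 Committee selection

In committee selection, a set is feasible if its size is at most a number of seats given in the input. Our lower bounds use two hypotheses.

**Almost-ETH** [14] states that for every $\gamma>0$, no deterministic algorithm solves 3SAT on $N$ variables in time $O(2^{N^{1-\gamma}})$. Manurangsi [14, Theorem 1] derives the following consequence for every $\varepsilon\in(0,1)$. Given an $N$-vertex graph and $k$, no polynomial-time algorithm distinguishes the case of a $k$-clique from the case in which every $k$-vertex subgraph has edge density at most $2^{-(\log N)^{1-\varepsilon}}$.

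**The planted hypothesis** has parameters $0<\delta<\kappa<1$. Let $k=\lceil N^\kappa\rceil$. The null distribution is $G(N,1/k)$. The planted distribution also adds each edge inside a random $k$-set with probability $N^\delta/k$. The hypothesis is that no randomized polynomial-time test distinguishes the two with error $o(1)$. The log-density heuristic of [5] predicts this when $\kappa<1/2$ and $\delta<\kappa(1-\kappa)$.

**Theorem 5.** *For committee selection, the following hold.*

*(a) An $O(m^{1/4}\sqrt{\log m})$-optimal lottery can be computed in polynomial time.*

*(b) Under Almost-ETH, no deterministic polynomial-time algorithm estimates $D^*$ within $2^{(\log m)^{1-\varepsilon}}$, for any $\varepsilon\in(0,1)$.*

*(c) Under the planted hypothesis with parameters $\delta,\kappa$, no randomized polynomial-time algorithm computes an $m^{\delta/4}$-optimal lottery.*

### 5.1 A better approximation

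*Proof of Theorem 5(a).* Let there be $k\le m$ seats, and put $m'=\min\{m,\lceil m^{3/4}H_m^{1/2}\rceil\}$. The welfare of an alternative $a$ is at most its harmonic score $\sum_i1/\operatorname{rank}_i(a)$, and these scores sum to $nH_m$.

Let $\mathcal F'$ consist of the committees drawn from the $m'$ alternatives of highest score, and let $\operatorname{opt}'$ be its optimum. Then
$$\operatorname{opt}(w)\le\operatorname{opt}'(w)+knH_m/m'.$$

Run the proof of Theorem 1 over the polytope of all committees, but apply Theorem 2 with $\mathcal F'$ and use $g=w/\operatorname{opt}'(w)$. The cuts still preserve $Z$, because $\operatorname{opt}'\le\operatorname{opt}$. We obtain $p$ with
$$\operatorname{opt}'(w)\le32(m'H_m)^{1/3}D^*\langle p,w\rangle\qquad\text{for all }w\in W.$$

A uniformly random cyclic interval of $k$ alternatives has welfare $kn/m$. Its equal mixture with $p$ has distortion at most $64(m'H_m)^{1/3}D^*+2mH_m/m'$, which is $O(m^{1/4}\sqrt{\log m})\cdot D^*$. ∎

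### 5.2 A reduction from dense subgraphs

Fix a graph on a set $V$ of $N$ vertices, and integers $1\le c\le k\le N$. Let $\Gamma(i)$ be the neighborhood of vertex $i$, and let $e(F,S)=\sum_{i\in F}|\Gamma(i)\cap S|$. Call $V'\subseteq V$ *sparse* if $e(F,S)\le ck$ for all $F\subseteq V$ and $S\subseteq V'$ of size at most $k$.

The election has $2k$ seats. Its alternatives are $V$, a set $Z$ of size $k$, and $N^3$ fillers. Fix $C\subseteq Z$ of size $c$.

Each vertex $i$ has $N$ agents. Each of them ranks $N$ fillers of her own first, followed by $C$, then $\Gamma(i)$, then $Z\setminus C$, and then everything else. There are also $cm$ anchors, who rank $Z$ first.

**Lemma 6.**

*(a) If $V\setminus S_0$ is sparse for some $S_0\subseteq V$ with $|S_0|\le k$, then $D^*\le9$.*

*(b) For every $F\subseteq V$ of size $k$, some $w\in W$ satisfies $\operatorname{opt}(w)\ge e(F,F)/3$, and $w(S)\le e(F,S\cap V)+5ck$ for every committee $S$.*

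*Proof.* (a) Select $B=Z\cup S_0$. The anchors ensure that $w(B)\ge w(Z)\ge ck$. We split the welfare of any committee $S$ into four parts.

- The members of $B$ contribute at most $w(B)$.
- The agents' utilities for their own fillers contribute at most $2k$.
- Consider the agents' utilities for neighbors outside $S_0$. Split $(S\cap V)\setminus S_0$ into two sets of size at most $k$. For each such set $S'$, let $F$ be the $k$ vertices with the most neighbors in $S'$. An agent values each neighbor at most $1/N$, so the agents of $F$ contribute at most $e(F,S')\le ck$. Every other vertex has at most $c$ neighbors in $S'$, and its agents value these at most as much as $C$. This part is at most $2(ck+w(Z))$.
- All remaining utility is for alternatives that the agent ranks below all of $Z$. It totals at most $2w(Z)$.

The sum is at most $9w(B)$.

(b) Give each agent of a vertex $i\in F$ uniform utility on her fillers, $C$ and $\Gamma(i)$. This set has between $N$ and $3N$ elements, so $w(F)\ge e(F,F)/3$. Give the other vertex agents uniform utility on their fillers, and make the anchors indifferent among all alternatives.

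From the vertex agents, a committee $S$ receives at most $e(F,S\cap V)$ for vertices, $ck$ for $C$, and $2k$ for fillers. From the anchors it receives at most $2ck$. ∎

*Proof of Theorem 5(b).* Take an instance $(G_0,k)$ of Manurangsi's problem with parameter $\varepsilon/2$, and let $1/\gamma$ be its density bound. We may assume $k^2\ge\gamma\ge25$: if $k^2<\gamma$, the low-density case has no edges. Apply the construction to $k$ disjoint copies of $G_0$, with $c=\lceil4k/\sqrt\gamma\rceil\le5k/\sqrt\gamma$.

In the low-density case, averaging over $k$-subsets shows that any $y\le2k$ vertices of one copy span at most
$$\min\{y^2/2,\ 2k^2/\gamma\}\le yk/\sqrt\gamma$$
edges. Thus any $2k$ vertices of the union span at most $2k^2/\sqrt\gamma$ edges. Since $e(F,S)$ is at most twice the number of edges in $F\cup S$, the set $V$ is sparse. Hence $D^*\le9$.

In the other case, take a $k$-clique $F_j$ in each copy. Every committee $S$ satisfies $\sum_je(F_j,S\cap V)\le2k^2$. For any lottery, some $j$ therefore has $\mathbb E\,e(F_j,S\cap V)\le2k$. Lemma 6(b) gives
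$$D^*\ge\frac{k-1}{21c}\ge\frac{\sqrt\gamma}{210}.$$
Since $m$ is polynomial in the size of $G_0$, the gap exceeds $2^{(\log m)^{1-\varepsilon}}$ on large instances. ∎

*Proof of Theorem 5(c).* Put $c=\lceil14\log N\rceil$. By (2), a fixed set of $2k$ vertices in $G(N,1/k)$ spans more than $4k+3k\log N$ edges with probability at most $N^{-3k}$. So, with high probability, $V$ is sparse under the null distribution. In that event, every committee satisfies
$$\max_{|F|=k}e(F,S\cap V)\le2ck.\tag{9}$$
For a given $S$, this condition can be checked by sorting the vertices.

Under the planted distribution, let $F$ be the planted set. Edges with an endpoint outside $F$ are unchanged. Hence, with high probability, $V\setminus F$ is sparse and $e(F,F)\ge kN^\delta/2$. By Lemma 6, an $\alpha$-optimal lottery then has a committee $S$ in its support with
$$e(F,S\cap V)\ge\frac{kN^\delta}{54\alpha}-5ck.$$
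For $\alpha=m^{\delta/4}\le(3N^3)^{\delta/4}$ and large $N$, this violates (9). Running the algorithm $N$ times and testing (9) on all returned committees distinguishes the two distributions with error $o(1)$. ∎

## 6 Discussion and future work

For a single winner, both maximizing welfare and minimizing distortion are tractable. Under general feasibility constraints the two tasks separate, and the best efficient approximation to the instance-optimal distortion has exponent $1/3$.

Two gaps remain. For proper constraints, the exponent is $1/3$ in the oracle model, but our NP-hardness result reaches only $1/4$. Better codes over small alphabets might close this gap. For committees and participatory budgeting, our lower bounds are conditional and do not match the algorithms. It would be interesting to determine their exponents, and to find natural conditions on profiles under which a constant factor is achievable.
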